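# One Backward Edge Makes Bearing-only Formation Control Dynamically Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bearing-only formation control converges on ordered leader-first follower (OLFF) graphs, in which agents sense only their predecessors. Shi and Zelazo left open what happens when backward edges are added. We show that one backward edge already permits arbitrary dynamics. Fix a dimension $d\ge2$ and any smooth, frame-independent bearing law with a stabilizing linearization, used on every edge. Then every vector field on a closed manifold occurs, up to an arbitrarily small $C^1$ error and a change of time unit, on a collision-free attracting manifold of some OLFF graph with one backward edge. This holds for an open set of targets, each locally exponentially stable, and no agent senses more than three others. Such graphs can also have exponentially many stable incorrect equilibria. Deciding convergence from a given initial configuration is PSPACE-hard when coordinates are written in binary. The targets are specially constructed and have widely separated edge lengths.

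## I. INTRODUCTION

In bearing-only formation control (BOFC), agents assemble a prescribed shape while measuring only the directions to their neighbors. With mutual sensing, the projection law of Zhao and Zelazo [1] converges almost globally for infinitesimally bearing rigid targets. With directed sensing, its analysis has relied on a cascade. Trinh et al. [2] treated leader-first follower (LFF) graphs, in which each agent after the second senses two predecessors. Shi and Zelazo [3] allowed two or more predecessors, and established almost global convergence on these *ordered* LFF graphs in the absence of collisions.

Beyond cascades, [3] lists the description of the equilibria and of their stability as open challenges. It ends with a simulation of an OLFF graph with one backward edge. The simulated formation converges, and the analysis of such graphs is left open.

Cycles are known to be capable of destabilizing the target. Karimian and Tron [4] showed this for the gradient law, and [4], [5] did so for the bearing Laplacian. For distance constraints, Belabbas [6] found obstructions to global stabilization, and Theran, Zelazo, Dewar and Schulze [7] gave a spectral criterion for local stability. These results leave room for a global theory of graphs that are close to OLFF, at least when the target is locally stable.

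This paper shows that any such theory would have to cover all structurally stable dynamics. We consider OLFF graphs with one backward edge and out-degrees at most three. For every law satisfying Assumption 1 below, including the projection and gradient laws, we prove three results.

1. Every vector field on a closed manifold is approximated, up to a change of time unit, on an attracting manifold that coexists with a locally stable target. For the projection law, one bearing on this manifold is always wrong by more than $20^\circ$ (Theorem 1).
2. With $n$ agents there can be $2^{\Omega(n)}$ exponentially stable incorrect equilibria. For the projection law, the order of the exponent is optimal (Theorem 2).
3. Convergence from a given initial configuration is PSPACE-hard to decide (Theorem 3).

No gains are tuned: the graph and the target alone encode the dynamics. The mechanism uses the third forward edge permitted in [3]. An agent with two neighbors responds linearly to their displacements at equilibrium, while an agent with three can square a displacement. An OLFF graph can therefore evaluate polynomials, and the backward edge feeds the result back.

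Realizing vector fields on invariant manifolds is a method due to Poláčik [8]. Related constructions for other network models appear in [9], [10]. Arithmetic by geometric constraints goes back to von Staudt and Kempe. We also use Takens' embedding theorem [11] and Kawamura's hard initial value problems [12].

Section II fixes the model and the perturbation tools. Section III proves the results, starting from a single follower. Section IV gives two examples, and Section V concludes.

*Notations.* For a unit vector $g$, let $P_g=I-gg^T$. The coordinate vectors are $e_1,e_2,\dots$. We identify the plane spanned by $e_1,e_2$ with $\mathbb C$, and call these directions horizontal and vertical. A closed manifold is smooth, compact and without boundary. It may be disconnected or zero-dimensional.

## II. BEARING-ONLY FORMATION CONTROL

### A. BOFC for Directed Graphs

Agents $1,\dots,n$ have positions $p_i\in\mathbb R^d$, with $d\ge2$. An edge $ij\in\mathcal E$ means that $i$ senses the bearing $g_{ij}=(p_j-p_i)/d_{ij}$, where $d_{ij}=\|p_j-p_i\|$. Stars denote values at the target $p^*$, and $x_i=p_i-p_i^*$ is the *displacement* of agent $i$. The dynamics are

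$$\dot p_i=\sum_{ij\in\mathcal E}\kappa(g_{ij},g^*_{ij}).\tag{1}$$

The following assumption is in force throughout.

**Assumption 1.** The law $\kappa$ is smooth for $g\ne-g^*$, satisfies $\kappa(Ug,Ug^*)=U\kappa(g,g^*)$ for all orthogonal $U$, and obeys
$$\kappa(g,g^*)=g-g^*+O(\|g-g^*\|^2).$$

If $\kappa(g,g)=0$, the symmetry already forces the linear term to be a multiple of $g-g^*$. The last condition makes this multiple positive and fixes the time unit. Examples are the projection law $-P_gg^*$ of [1]–[3], the gradient law $g-g^*$ studied in [4], and $P_{g^*}g$.

**Definition 1.** A graph is *OLFF* [3] if agent 1 senses nobody, agent 2 senses only agent 1, and each agent $i\ge3$ senses at least two agents, all with smaller indices. An *OLFF⁺ graph* is an OLFF graph together with the single backward edge from $3$ to $n$, such that all out-degrees are at most three. A target is *regular* if its points are distinct and no agent is collinear with two agents that it senses.

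For a regular target, the forward bearings together with $p_1$ and $p_2$ determine the configuration.

**Lemma 1.** Near the ray through $g^*$, the single-edge system $\dot r=-\kappa(r/\|r\|,g^*)$ has a smooth first integral $H$, homogeneous of degree one. On the ray, $H=\|r\|$ and $\nabla H=g^*$. On the level set $H=\rho$, the equilibrium $\rho g^*$ has Jacobian $-I/\rho$.

*Proof.* Let $\theta$ be the angle from $g^*$ to $r$. By symmetry the motion is planar, with
$$\tfrac{d}{dt}\|r\|=b(\theta),\qquad \|r\|\dot\theta=-a(\theta).$$
Here $a$ is odd with $a'(0)=1$, and $b$ is even with $b(0)=0$. Take $H=\|r\|\exp\int_0^\theta b/a$. The exponential is smooth and even in $\theta$, hence smooth on the sphere near $g^*$. Differentiation gives all the claims. ∎

System (1) conserves $p_1$ and, near the target, $H(p_1-p_2)$. Translations and dilations map solutions to solutions, up to the time unit. We therefore fix these two quantities at their target values. All stability statements are local and refer to this normalized system. An asymptotically stable set thus attracts, up to translation and scale, an open subset of $\mathbb R^{dn}$.

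### B. Attracting Manifolds and Time Scales

Let $M$ be a closed manifold. Let $\mathcal U$ be a nonempty open set of $C^1$ vector fields on $M$, closed under multiplication by positive constants.

**Definition 2.** A compact invariant $C^1$ submanifold $\Sigma$ of a vector field $F$ is *normally attracting* if there are $a>b\ge0$ with the following properties. The linearized time-$t$ flow has norm $O(e^{-at})$ on the quotient bundle normal to $\Sigma$, and its inverse has norm $O(e^{bt})$ on $T\Sigma$, for $t\ge0$.

We say that $F$ *carries* $\mathcal U$ on $\Sigma$ if, in addition, some smooth map $\pi$ from a neighborhood of $\Sigma$ to $M$ restricts to a diffeomorphism on $\Sigma$, and
$$(D\pi\cdot F)\circ(\pi|_\Sigma)^{-1}\in\mathcal U.\tag{2}$$

We will use smooth systems of the form

$$\dot s=\varepsilon F(s,\xi,\varepsilon),\qquad \dot\xi=G(s,\xi,\varepsilon),\tag{3}$$

in which the origin is an equilibrium for every $\varepsilon$. We assume that near a compact convex neighborhood $K$ of $s=0$ there is a smooth map $X$ such that $X(0)=0$, $G(s,X(s),0)=0$, and $J(s)=D_\xi G(s,X(s),0)$ is Hurwitz. The *reduced field* is $F_0(s)=F(s,X(s),0)$.

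**Lemma 2.**

(a) If a field carries $\mathcal U$ on $\Sigma$, then every sufficiently $C^1$-close field carries $\mathcal U$ on a nearby manifold.

(b) If $F_0$ carries $\mathcal U$ on $\Sigma\subset\operatorname{int}K$, then (3) carries $\mathcal U$ for small $\varepsilon>0$, on manifolds tending to the graph of $X|_\Sigma$.

(c) If $DF_0(0)$ is Hurwitz, so is the Jacobian of (3) at the origin for small $\varepsilon>0$.

*Proof.* (a) Under a $C^1$-small perturbation, a normally attracting manifold persists and moves little in $C^1$ [13]. Hence the field (2) changes little in $C^1$.

(b) By Fenichel's theorem [14], system (3) has a locally invariant graph $\xi=X_\varepsilon(s)$ over $K$, with $X_\varepsilon\to X$ in $C^2$. In the time $\varepsilon t$, the field on this graph tends to $F_0$ in $C^1$, so (a) applies inside the graph. Transversally to the graph, the variational equation has matrix $J(s)+O(\varepsilon)$ with $\dot s=O(\varepsilon)$. It contracts at a rate independent of $\varepsilon$, while the rates inside the graph are $O(\varepsilon)$. The manifold is therefore normally attracting in the full space.

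(c) The eigenvalues split into those of $J(0)+o(1)$ and those of $\varepsilon(DF_0(0)+o(1))$. ∎

## III. ADDING A BACKWARD EDGE TO THE OLFF STRUCTURE

We construct planar targets, while allowing the agents to move in $\mathbb R^d$. The targets are perturbed at the end. An *anchor* is an agent that senses only agents 1 and 2. For now, agents 1 and 2 and all anchors rest at their targets.

### A. One Follower with Two or Three Neighbors

Let $q$ sense $a$ and $b$ along nonparallel target bearings, and hold $x_a,x_b$ fixed in the plane. The equations

$$P_{g^*_{qa}}(x_q-x_a)=P_{g^*_{qb}}(x_q-x_b)=0\tag{4}$$

have a unique solution $x_q$, which is planar. If $\|x_q-x_j\|<d^*_{qj}$ for $j=a,b$, both bearings are correct. Then $q$ is at equilibrium, with Jacobian $-\sum_jP_{g^*_{qj}}/d_{qj}\prec0$.

Thus a horizontal edge copies the vertical displacement, and a vertical edge copies the horizontal one. An edge parallel to $(1,-1)$ copies the sum of the two coordinates.

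A third edge produces a nonlinear response. For one geometry, this response is the same for every law: the follower rests at the Fermat point of its neighbors. (The Fermat point also appears in [4], for bearing-only consensus.)

**Lemma 3.** Let $q$, with target $0$, sense two anchors at $\varrho e^{\pm2\pi\mathrm i/3}$ and an agent $a$ with target $8\varrho$, where $\varrho>0$. Hold $x_a=\mathrm iy$ and put $\theta=\arctan(y/(10\varrho))$. There is $\theta_0\in(0,25^\circ]$, depending only on $\kappa$, such that for $|\theta|\le\theta_0$,
$$x_q=\varrho(e^{2\mathrm i\theta}-1)\tag{5}$$
is an equilibrium with Hurwitz Jacobian. At this equilibrium all three bearings are rotated by $\theta$ from their targets. For the projection law one may take $\theta_0=25^\circ$.

*Proof.* The vectors from (5) to the three neighbors are
$$2\varrho\sin(\tfrac\pi6\mp\theta)\,e^{\mathrm i(\theta\pm2\pi/3)},\qquad \varrho\Big(\frac{10}{\cos\theta}-2\cos\theta\Big)e^{\mathrm i\theta}.$$
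Their scalar factors are positive, which proves the claim about the bearings. By symmetry, the three terms of (1) are the rotations of the planar vector $\kappa(e^{\mathrm i\theta},1)$ through $0$ and $\pm120^\circ$. They sum to zero.

At $\theta=0$ the Jacobian is $-S$, where $S=\sum_jP_{g_{qj}}/d_{qj}\succ0$. Continuity and scaling give $\theta_0$.

For the projection law, the planar block of the Jacobian is $-S$ followed by rotation through $\theta$. It has negative trace and positive determinant. The transverse block is $-\cos\theta\sum_jd_{qj}^{-1}I$. Both are Hurwitz for $|\theta|\le25^\circ$. ∎

### B. Ordered LFF Graphs as Circuits

A *circuit* in $z\in\mathbb R^N$ is a finite list of polynomials. Each entry is zero, a coordinate, a linear combination of two earlier entries, or the square of an earlier entry. The last entry is the output. Since $4ab=(a+b)^2-(a-b)^2$, every polynomial $\phi$ with $\phi(0)=0$ is the output of a circuit.

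Let $\phi_R$ be the output obtained when each square is replaced by
$$\operatorname{sq}_R(\psi)=\frac{\psi^2}{1+\psi^2/(100R^2)}.$$
Then $\phi_R(0)=0$, and $\phi_R\to\phi$ in $C^1$ on compact sets as $R\to\infty$.

We say that agent $q$ has *rail* $v$ if it senses its own anchor, placed at $p_q^*-Rv/\|v\|_\infty$. In (4), this edge makes $x_q$ a multiple of $v$. The inputs of a circuit will be $N$ agents called *registers*, with rails $v_k=(c/k,1)$, $k=1,\dots,N$.

**Lemma 4.** Fix $c>0$, a circuit of length $L$ for $\phi$, a compact set $K\ni0$, and a linear form $\ell$ with $|\ell|\le1$ on $K$. For large $R$, one can place the registers and $O(N+L)$ anchors and *gate agents*, each gate agent sensing two or three earlier agents along pairwise nonparallel bearings, so that the following holds.

If register $k$ is held at displacement $z_kv_k$, with $z\in K$, the gate agents have a planar, collision-free equilibrium with Hurwitz Jacobian. This equilibrium is smooth in $z$ and equals the target at $z=0$. The last gate agent has vertical displacement $2\phi_R(z)$, and the bearing of one edge is rotated by $\arctan(\ell(z)\tan\theta_0)$.

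*Proof.* We place agents at distinct sites of the lattice $8R\mathbb Z^2$, with their anchors nearby. A *wire* is an agent whose vertical displacement represents a circuit entry. Different wires occupy different rows. The first wires are the registers and one anchor representing zero.

*Linear gate.* Let distinct wires $a,b$ represent $\psi_a,\psi_b$. To form $\alpha\psi_a+\beta\psi_b$ with $\beta\ne0$, add three agents.

1. Agent $a'$ lies in the row of $a$ and in an unused column. It senses $a$ and has rail $(\alpha/\beta,1)$. Its displacement is $(\alpha\psi_a/\beta,\psi_a)$.
2. Agent $q$ lies in the column of $a'$ and the row of $b$, and senses both. Its displacement is $(\alpha\psi_a/\beta,\psi_b)$.
3. The new wire lies in an unused row, on the line through $q$ with direction $(1,-1)$. It senses $q$ and has rail $(1-\beta,\beta)$. Its vertical displacement is $\alpha\psi_a+\beta\psi_b$.

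Scalar multiples are obtained by using the zero wire.

*Squaring gate.* Let wire $a$ represent $\psi$. Again add three agents.

1. Agent $a'$ lies in the row of $a$, senses $a$, and has rail $(0,1)$. Its displacement is $(0,\psi)$. Choose its site so that the next site to the left is free.
2. At that site put the agent $q$ of Lemma 3, with $\varrho=R$ and input $a'$. By (5), its horizontal displacement is $-2R\sin^2\theta=-\operatorname{sq}_R(\psi)/(50R)$.
3. The new wire lies in the column of $q$ and in an unused row. It senses $q$ and has rail $(1,-50R)$. Its vertical displacement is $\operatorname{sq}_R(\psi)$.

First use these constructions to obtain an agent with displacement $(0,\ell(z))$. Attach to it, off the lattice, a copy of Lemma 3 with $\varrho=1/(10\tan\theta_0)$. This *monitor* has the required bearing. Then build the circuit, followed by a multiplication by 2.

All displacements stay bounded on $K$ as $R\to\infty$. For large $R$ they are below $R/4$, and $|\theta|\le\theta_0$ in every squaring gate. Hence (4) and Lemma 3 apply throughout.

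Apart from the zero wire and the monitor's anchors, each anchor is at distance between $R$ and $\sqrt2R$ from the site it serves. The monitor and its anchors are distinct, and lie strictly to the left of their input and within $R/4$ of its site. So there are no collisions. Finally, the Jacobian is block triangular with Hurwitz diagonal blocks. ∎

### C. BOFC with One Backward Edge

The backward edge will transmit one scalar. We use it to realize

$$\dot z_k=k^2\big(\phi(z)-z_k\big),\qquad k=1,\dots,N.\tag{6}$$

The *mobile system* is (1) with agents 1 and 2 and all anchors at their targets.

**Proposition 1.** Let $\phi,L,K,\ell$ be as in Lemma 4, with $K$ a convex neighborhood of $0$. Suppose that (6) has Hurwitz Jacobian at $0$ and carries $\mathcal U$ on $\Sigma_0\subset\operatorname{int}K$. Then there are an OLFF⁺ graph with $O(N+L)$ agents and a nonempty open set of regular targets, for each of which:

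(i) the target is exponentially stable;

(ii) the mobile system carries $\mathcal U$ on a collision-free manifold $\Sigma$ that is asymptotically stable for (1), and exponentially stable if it is finite;

(iii) if $\ell>0.9$ on $\Sigma_0$, one edge has bearing error greater than $0.8\,\theta_0$ throughout $\Sigma$.

*Proof.* **The graph.** Take the network of Lemma 4, and set
$$p_3^*=\tfrac1\varepsilon(-1,0),\qquad p_1^*=p_3^*+\tfrac1{5\varepsilon}(-3,4),\qquad p_2^*=p_3^*+\tfrac1{5\varepsilon}(-4,-3).$$
After agents $1,2,3$, list the anchors, the registers, and then the gate agents in order of construction. Each register senses its anchor and agent 3. Agent 3 senses agents 1 and 2 and the last gate agent, $n$. This is an OLFF⁺ graph, and the target is regular for small $\varepsilon$.

**The reduced system.** Each edge $ij$ incident to agent 3 has target vector $\hat r/\varepsilon+\mathrm{const}$, with $\|\hat r\|=1$. Its term in (1) is smooth in $(x,\varepsilon)$, including at $\varepsilon=0$, and equals
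$$\varepsilon P_{\hat r}(x_j-x_i)+O(\varepsilon^2).\tag{7}$$
No other term of the mobile system depends on $\varepsilon$.

For register $k$, let $r_k$ be the vector to its anchor, and define
$$z_k=\big(H(r_k)-\|r_k^*\|\big)/\|v_k\|,$$
with $H$ the first integral of that edge. On the rail, the displacement is $z_kv_k$. By Lemma 1, the rail edge does not contribute to $\dot z_k$.

The mobile system thus has the form (3), with $s=(z,x_3)$. The fast variable $\xi$ consists of the gate displacements and the registers' rail bearings, the latter projected onto the tangent spaces at their targets. Lemmas 1 and 4 supply $X$ and show that the block triangular matrix $J$ is Hurwitz. As the domain of $s$, take the product of $K$ with a ball containing the unit neighborhood of $\phi(K)e_2$.

Put $\mu=c^{-2}$. By (7) and Lemma 1, the reduced system is

$$\dot z_k=\frac{\mu k^2}{1+\mu k^2}\,(e_2^Tx_3-z_k),\qquad \dot x_3=-\Delta x_3+2\phi_R(z)e_2,\tag{8}$$

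where
$$\Delta=P_{g^*_{31}}+P_{g^*_{32}}+P_{e_1}=\operatorname{diag}(1,2,3,\dots,3).$$
Indeed, the right side of the first equation is $v_k^TP_{e_1}(x_3-z_kv_k)/\|v_k\|^2$.

**The parameters.** With $\phi$ in place of $\phi_R$, system (8) again has the form (3), now with small parameter $\mu$. Its fast equilibrium is $x_3=\phi(z)e_2$, and its reduced system is (6).

First choose $\mu$ small, by Lemma 2(b),(c). Next choose $R$ large, by Lemmas 2(a) and 4. Finally choose $\varepsilon$ small, by Lemma 2(b),(c). The mobile system then has Hurwitz Jacobian at the target and carries $\mathcal U$ on a manifold $\Sigma$.

On $\Sigma$, the registers and gate agents are as close as desired to the configurations of Lemma 4 with $z\in\Sigma_0$. Agents $1,2,3$ are far from them and from each other. Hence there are no collisions. Since $\arctan(0.9\tan\theta_0)\ge0.9\,\theta_0$, part (iii) holds. By Lemma 2(a), these properties persist under small changes of $p^*$ in $\mathbb R^{dn}$.

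**Releasing the anchors.** Agent 2 and the anchors form an autonomous subsystem. Its Jacobian at the target is block triangular and Hurwitz, by Lemma 1 and the discussion of (4). This proves (i), and also (ii) when $\Sigma$ is finite.

In general, take a smooth strict Lyapunov function for $\Sigma$ in the mobile system [15]. Between any two small positive levels, it still decreases at a positive rate when the upstream errors are small enough. Those errors remain small and tend to zero, so $\Sigma$ is asymptotically stable for (1). ∎

It remains to show that scalar feedback is enough. Takens' theorem gives an invariant copy of any generic flow. We make this copy attracting with a weighted Gramian, as in the stabilization of time-varying linear systems [16].

**Lemma 5.** Let $N=2\dim M+1$. There are a polynomial $\phi$ with $\phi(0)=0$ and a linear form $\ell$ such that (6) has Hurwitz Jacobian at $0$ and carries $\mathcal U$ on a manifold where $0.9<\ell<1$.

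*Proof.* With $\phi$ regarded as an input, (6) is controllable, because the numbers $k^2$ are distinct and nonzero. A linear change of state and input turns it into
$$\dot\eta_1=\eta_2,\quad\dots,\quad\dot\eta_{N-1}=\eta_N,\quad\dot\eta_N=u.\tag{9}$$
We construct $u(\eta)$ and take $\ell=\eta_1$.

By [11, Theorem 3], for a generic $C^N$ pair consisting of a vector field $f$ and a function $h$ on $M$, the Lie derivatives define an embedding
$$\iota_0=(h,\mathcal L_fh,\dots,\mathcal L_f^{N-1}h).$$
This condition is open, so we may take $f\in\mathcal U$ and $h$ smooth. An affine change of $h$ gives $0.9<h<1$. Choose a smooth $u_0$ with $u_0\circ\iota_0=\mathcal L_f^Nh$. Under $u=u_0$, the manifold $\Sigma_0=\iota_0(M)$ is invariant, with the flow of $f$.

Let $\Phi_t(\eta)$ be the linearized flow on the quotient bundle normal to $\Sigma_0$. Let $\beta(\eta)$ be the class of $e_N$ in this bundle, and put $\beta_t(\eta)=\Phi_t(\eta)^{-1}\beta(\eta(t))$. The variational equation with an added input differs from (9) only by time-varying state feedback. It is therefore controllable on $[0,1]$, and so is its quotient. Hence, for every $a>0$,
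$$W(\eta)=\int_0^1e^{-2at}\beta_t(\eta)\beta_t(\eta)^T\,dt$$
is smooth and positive definite.

The covector field $-\frac12\beta^TW^{-1}$ annihilates $T\Sigma_0$. In a tubular neighborhood, choose a smooth function $u_1$ that vanishes on $\Sigma_0$ and has this differential there. The feedback $u_0+u_1$ leaves the flow on $\Sigma_0$ unchanged. Along an orbit, in a normal frame transported by $\Phi_t$, the new normal variation $\zeta$ and the Gramian satisfy
$$\dot\zeta=-\tfrac12\beta\beta^TW^{-1}\zeta,\qquad \dot W\succeq2aW-\beta\beta^T.$$
It follows that
$$\tfrac d{dt}\,\zeta^TW^{-1}\zeta\le-2a\,\zeta^TW^{-1}\zeta.$$
The tangential rates do not depend on $a$, so $\Sigma_0$ is normally attracting for large $a$. For $\pi$ we take the tubular projection followed by $\iota_0^{-1}$.

Since $0\notin\Sigma_0$, we can glue this feedback to a stabilizing linear feedback near $0$. Finally, approximate the result in $C^1$ on a large ball by a polynomial vanishing at $0$, and apply Lemma 2(a). ∎

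**Theorem 1 (Universality).** Let $d\ge2$ and let $\kappa$ satisfy Assumption 1. There is $\theta_\kappa>0$, which may be taken to be $20^\circ$ for the projection law, with the following property.

Let $f_0$ be a $C^1$ vector field on a closed manifold $M$, and let $\mathcal O$ be a $C^1$ neighborhood of $f_0$. There are an OLFF⁺ graph and a nonempty open set of regular targets in $\mathbb R^{dn}$, for each of which:

(i) the target is exponentially stable;

(ii) for some $f\in\mathcal O$ and $\lambda>0$, a $C^1$ embedding $\iota$ of $M$ maps the solutions of $\dot m=\lambda f(m)$ to solutions of (1), and $\iota(M)$ is asymptotically stable;

(iii) throughout $\iota(M)$, no two agents coincide and one fixed edge has bearing error greater than $\theta_\kappa$.

*Proof.* Let $\mathcal U$ consist of the positive multiples of the fields in the interior of $\mathcal O$. Apply Lemma 5, and choose a compact convex neighborhood $K$ of $\Sigma_0\cup\{0\}$ on which $|\ell|\le1$. Proposition 1 gives the result with $\theta_\kappa=0.8\,\theta_0$. ∎

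**Corollary 1.** No law satisfying Assumption 1 converges almost globally on all OLFF⁺ graphs, even for targets that are generic and exponentially stable. Every structurally stable flow on a closed manifold is orbit equivalent to the flow on an attracting manifold of such a formation.

*Proof.* The open set of targets in Theorem 1 contains generic ones, and the basin of $\iota(M)$ is open. For the second claim, choose $\mathcal O$ to consist of fields orbit equivalent to $f_0$. ∎

For instance, the geodesic flow of a closed hyperbolic surface is Anosov, hence structurally stable, and yields a chaotic attractor.

**Remark 1.** Theorem 1 still holds if the forward edge from $n$ to $3$ is also present, so that the backward edge only makes one link mutual. That edge adds an $O(\varepsilon)$ term to $G$ in (3). The theorem also holds with any fixed gain $\gamma>0$ on the backward edge, however small: let the circuit output $(1+\gamma)\phi_R/\gamma$ in place of $2\phi_R$.

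The size bound in Proposition 1 lets us count equilibria.

**Theorem 2.** Let $d\ge2$ and let $\kappa$ satisfy Assumption 1. For every $k\ge1$, some OLFF⁺ graph with $O(k)$ agents has a nonempty open set of regular, exponentially stable targets, each with at least $2^k$ further exponentially stable equilibria. For the projection law, an OLFF⁺ formation with $n$ agents has at most $6^{d(n-2)}$ exponentially stable equilibria.

*Proof.* Let $T_m$ be the Chebyshev polynomials, and put $S_j=T_{2^j}-1$. Then
$$S_2=8z^4-8z^2,\qquad S_{j+1}=2S_j^2+4S_j.$$
So $\phi=-zS_{k+1}$ has a circuit of length $O(k)$. With $N=1$, system (6) becomes $\dot z=-zT_{2^{k+1}}(z)$.

Its $2^{k+1}+1$ equilibria are simple and alternate in stability. The outermost two are stable, and so is $0$, where the derivative is $-1$. Apply Proposition 1 to the $2^k$ nonzero stable equilibria, with $K=[-1,1]$ and $\ell=z$.

For the upper bound, stability forces $p_2=p_2^*$. After clearing the squared distances from the denominators, the remaining $d(n-2)$ equilibrium equations have degree at most six. Exponentially stable equilibria are nondegenerate solutions of these equations, so Bézout's bound applies. ∎

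### D. Deciding Convergence

We now make the construction quantitative. A *$\delta$-solution* of $\dot x=F(x)$ from $x_0$ is an absolutely continuous curve satisfying
$$\|x(0)-x_0\|\le\delta,\qquad\|\dot x-F(x)\|\le\delta\|x\|\quad\text{a.e.}$$
The error is relative, so that exact convergence to the origin can survive approximation.

**Lemma 6.** In (3), let $B\ge2$ bound the diameter of $K$, the norm of $DX$, and the first two derivatives of $F$ and $G$ on the set
$$s\in K,\qquad\|\xi-X(s)\|\le1/B,\qquad0\le\varepsilon\le1/B.$$
Suppose that $\|e^{tJ(s)}\|\le Be^{-t/B}$, that $\|s_0\|\ge1/B$, and that $0<\delta<1$. There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le(\delta/B)^C$.

As long as $s\in K$, every $\varepsilon^2$-solution from $(s_0,X(s_0))$ satisfies $\|\xi-X(s)\|\le\delta\min(1,\|s\|)$. Moreover, in the time $\varepsilon t$, its component $s$ is a $\delta$-solution of the reduced system from $s_0$.

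*Proof.* Implied constants are fixed powers of $B$. Put $\zeta=\xi-X(s)$ and
$$Q(s)=\int_0^\infty e^{tJ(s)^T}e^{tJ(s)}dt,\qquad V=(\zeta^TQ\zeta)^{1/2}.$$
Then $Q$, $Q^{-1}$ and $DQ$ are $O(1)$. Recall that $F$ and $G$ vanish at the origin for all $\varepsilon$. In the region $V\le2\sqrt\varepsilon\|s\|$, Taylor's formula therefore gives
$$\dot s=\varepsilon F_0(s)+O(\varepsilon^{3/2}\|s\|),\qquad \dot\zeta=J(s)\zeta+O(\varepsilon\|s\|).$$
Hence $\dot V\le-B^{-3}V+O(\varepsilon\|s\|)$ and $\dot s=O(\varepsilon\|s\|)$.

For large $C$, the function $V-\sqrt\varepsilon\|s\|$ is initially negative, and it decreases wherever it is nonnegative in this region. So $V\le\sqrt\varepsilon\|s\|$ throughout, and both claims follow. ∎

Below, "poly" denotes a fixed polynomial in the input length and the requested number of bits of precision. Call a circuit *tame* on $K$ if it has polynomial length, rational coefficients of polynomial bit length, and entries bounded by $2^{\rm poly}$ on $K$.

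Induction along a tame circuit bounds its derivatives of any fixed order by $2^{\rm poly}$. The same induction shows that errors in the gates are amplified by at most $2^{\rm poly}$. In particular, $\|\phi_R-\phi\|_{C^1(K)}\le2^{\rm poly}R^{-2}$ once $R\ge2^{\rm poly}$.

We use polynomial-time computability of families of real functions in the sense of [12]. Such families are bounded by $2^{\rm poly}$, have polynomial moduli of continuity, and can be approximated at rational points in polynomial time. The next lemma is a variant of a theorem of Hoover [17]. Write $\operatorname{clip}(t)=\min(1,\max(0,t))$.

**Lemma 7.** Let $\Gamma_1,\Gamma_2$ be polynomial-time computable families of functions on a fixed rational rectangle containing $0$, indexed by a word $w$. In time polynomial in $|w|+m$, one can construct a tame circuit whose output $u$ satisfies, on the rectangle,
$$|u-y\Gamma_1-v\Gamma_2|\le2^{-m}\|(y,v)\|.$$

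*Proof.* We first approximate each $\Gamma=\Gamma_i$ uniformly, allowing constants, products and absolute values in the circuit. Rescale the rectangle to $[0,2^q]^2$, with $q$ polynomial and so large that $\Gamma$ varies by much less than $2^{-m}$ on unit squares.

If $t$ is at distance at least $1/8$ from the integers, the steps
$$b_j=\operatorname{clip}(8(t-2^j)),\qquad t\leftarrow t-2^jb_j\qquad(j=q,\dots,0)$$
compute the bits of its integer part. For a coordinate $x$, this gives the nearest even integer unless $x$ is within $1/4$ of an odd one, and vice versa.

Successive folds $x\mapsto|x-2^j|$ compute $\operatorname{dist}(x,2\mathbb Z)$. The weights
$$\omega_{\rm odd}=\operatorname{clip}\big(2\operatorname{dist}(x,2\mathbb Z)-\tfrac12\big),\qquad\omega_{\rm even}=1-\omega_{\rm odd}$$
vanish wherever the corresponding rounding can fail.

A Boolean circuit of polynomial size approximates $\Gamma$ at integer points. Implement AND by a product and NOT by $1-b$, so that its values stay in $[0,1]$ even on incorrect bits. Evaluate it at the four roundings of the two coordinates, and average the results with the product weights. This approximates $\Gamma$ everywhere.

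To remove the absolute values, scale their arguments into $[-1,1]$. Replace $|t|$ by $t\,\sigma^{\circ j}(t)$, where $\sigma(t)=(3t-t^3)/2$. We have $\sigma(t)\ge11t/8$ on $[0,\frac12]$ and $1-\sigma(t)\le\frac58(1-t)$ on $[\frac12,1]$. The error is therefore exponentially small in $j$, and polynomially many iterations suffice.

Form $y\tilde\Gamma_1+v\tilde\Gamma_2$ from the resulting polynomials. To remove the constants, subtract from each entry its value at $0$, using $(a+\psi)^2-a^2=\psi^2+2a\psi$. Compute the numbers $a$ to polynomially many bits. This changes the output by much less than $2^{-m}$ in $C^1$ and keeps its value at $0$ equal to zero. The relative estimate follows. ∎

**Theorem 3.** Fix $d\ge2$ and a law satisfying Assumption 1. Given an OLFF⁺ graph, a regular target and an initial configuration, with rational coordinates written in binary, it is PSPACE-hard to decide whether all bearings converge to their targets. This remains true for instances whose solution exists for all $t\ge0$, is bounded, and is collision-free.

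*Proof.* Fix a PSPACE-complete language $\mathcal A$. By Kawamura [12, Lemma 4.1], there are a polynomial $\rho=\rho(|w|)$ and a polynomial-time computable family $\gamma_w:[0,1]\times[-1,1]\to\mathbb R$ with these properties:

- $\gamma_w$ is 1-Lipschitz in its second argument, and vanishes when its first argument is $0$ or $1$;
- the solution of $h'=\gamma_w(\tau,h)$, $h(0)=0$, stays in $[-1,1]$;
- $h(1)=2^{-\rho}$ if $w\in\mathcal A$, and $h(1)=0$ otherwise.

Extend $\gamma_w$ to $\mathbb R^2$ by projecting its arguments onto its domain.

**A planar system.** Put $v_0=2-2^{-\rho-1}$ and $a=2^{-\rho-3}$. On $[-2,8]\times[-1,4]$, consider

$$\begin{aligned}\dot y&=v-y,\\ \dot v&=(y-v)\,\gamma_w(7-y,v-v_0)-\operatorname{clip}(6-y)\,v(v-2)(v-3).\end{aligned}\tag{10}$$

We follow a $\delta$-solution from $(7,v_0)$, where $\delta=2^{-\rm poly}$ is sufficiently small.

While $y\ge6$ we have $\dot y\le-1$, so we can use $\tau=7-y$ as time. Then
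$$dv/d\tau=\gamma_w(\tau,v-v_0)+O\big(\delta(1+\|\gamma_w\|_\infty)\big).$$
Grönwall's inequality gives $|v-v_0-h(\tau)|\le2a$. On reaching $y=6$, we thus have $v\ge2+2a$ if $w\in\mathcal A$, and $v\le2-2a$ otherwise.

The passage to $y=5$ takes at most one time unit. During it, the unperturbed field pushes $v$ away from $2$ inside $(0,3)$, and toward $[0,3]$ outside. At $y=5$, therefore,
$$v\in[2+a,\tfrac72]\ \text{ if }w\in\mathcal A,\qquad v\in[-\tfrac12,2-a]\ \text{ otherwise}.$$
The product of $-1\le y\le5$ with either interval is forward invariant for $\delta$-solutions. In the second case,
$$\tfrac d{dt}\big(|v|+\tfrac a2|y|\big)\le-\big(\tfrac a2-2\delta\big)(|v|+|y|).$$
So every $\delta$-solution stays in the interior of the rectangle. It tends to $0$ if $w\notin\mathcal A$, and eventually has $v>2$ if $w\in\mathcal A$.

**The formation.** For $N=2$, the substitution $y=4z_1-z_2$, $v=3z_2$ turns (6) into
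$$\dot y=v-y,\qquad\dot v=12\phi-4v.$$
The second right side in (10) has the form $y\Gamma_1+v\Gamma_2$. Lemma 7 thus gives a tame circuit for $\phi$ such that the same dichotomy holds for $\delta_1$-solutions of (6), with $\delta_1=2^{-\rm poly}$. Use the construction of Proposition 1, without the monitor, and choose the parameters as follows.

First, Lemma 6 gives $\mu=c^{-2}=2^{-\rm poly}$, with $c$ an integer, such that the dichotomy holds for $\mu^2$-solutions of (8) with $\phi$ in place of $\phi_R$. Next take an integer $R=2^{\rm poly}$ such that Lemma 4 applies and $2|\phi_R-\phi|\le\mu^2\|z\|/2$. The dichotomy then holds for $(\mu^2/2)$-solutions of (8).

To apply Lemma 6 to the mobile system, we check that it admits $B=2^{\rm poly}$. Within the network of Lemma 4, all edge lengths lie between $1$ and $2^{\rm poly}$. The sine of the angle between two edges of one agent is at least $2^{-\rm poly}$. All required derivatives are therefore at most $2^{\rm poly}$, and the diagonal blocks of $J$ have eigenvalues with real parts at most $-\alpha$, where $\alpha=2^{-\rm poly}$. The Schur form gives
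$$\|e^{tJ}\|\le e^{-\alpha t}\sum_{j<dn}\frac{(2\|J\|t)^j}{j!}\le e^{-\alpha t/2}\sum_{j<dn}\Big(\frac{4\|J\|}{\alpha}\Big)^j.$$
The last sum is at most $2^{\rm poly}$, because $n$ is polynomial. Hence some $\varepsilon=2^{-\rm poly}$ makes the target regular and transfers the dichotomy to $\varepsilon^2$-solutions of the mobile system.

**Rounding.** Round the initial positions of the mobile agents, and the irrational anchor positions of Lemma 3, to polynomially many bits. Start all other agents at their targets. In displacement coordinates, the field still vanishes at $0$, and its $C^1$ change is at most $2^{\rm poly}$ times the rounding error. With enough bits, the true solution is thus an $\varepsilon^2$-solution of the unrounded system.

By Lemma 6, this solution stays in a compact collision-free set. If $w\notin\mathcal A$, it tends to the target. If $w\in\mathcal A$, then $z$ does not tend to $0$. The bearings then cannot all converge to their targets, since the forward bearings determine the configuration. The construction takes polynomial time, and PSPACE is closed under complement. ∎

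## IV. EXAMPLES

### A. An Unstable Target with Five Agents

The local stability in Theorem 1 is not automatic. Take the LFF edges $21,31,32,41,43,51,54$, the backward edge $35$, and the target
$$p^*=\big((1,0),\,(0,1),\,(0,0),\,(12,1),\,(3,4)\big).$$
In the linearization, eliminating agents 4 and 5 by (4) gives $x_4=s(11,1)$ and $x_5=s(2,4)$, where $s=(-1,12)\cdot x_3$.

With $\nu=(-4,3)^T/5$, the Schur complement of the negative Jacobian is
$$I+\tfrac15\nu\big(\nu^T-\tfrac45(-1,12)\big).$$
Its determinant is $-2/25$, while the eliminated block has positive determinant. The target is therefore unstable for every law satisfying Assumption 1.

### B. A Limit Cycle Around a Stable Target

Use the coordinates $y=4z_1-z_2$ and $v=3z_2$. Put $b=v-y$ and $E=y^2+b^2$, and choose
$$12\phi=4v+b-y-(E-1)(E-4)b.$$
Then (6) reads
$$\ddot y+(E-1)(E-4)\dot y+y=0.$$
The origin has Hurwitz Jacobian. The curve $E=4$ is a periodic orbit, and it is normally attracting because the divergence along it is $-6b^2$. Proposition 1 turns this quintic polynomial into a formation with both a stable target and an attracting periodic motion.

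## V. CONCLUSION

For every law satisfying Assumption 1, one backward edge takes OLFF graphs from a cascade to a class that realizes every structurally stable flow on a closed manifold. This class has exponentially many stable equilibria in the worst case, and its convergence problem is PSPACE-hard.

These are worst-case results. The targets have widely separated edge lengths and nearly parallel bearings, and the open sets in Theorems 1 and 2 may be small. The results do not cover controllers tuned separately on each edge, which could ignore the backward edge. They show that a global convergence theorem beyond OLFF graphs needs further conditions on the cycles, the target geometry or the edge gains. Whether universality persists under uniform bounds on length ratios and angles remains open.
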